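# A short convergence proof for inexact proximal point algorithms with merit function tolerances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the convergence theorem of Solodov and Svaiter for two inexact proximal point algorithms in a real Hilbert space. One finds a zero of a maximal monotone operator. The other solves a monotone variational inequality, with a tolerance based on the regularized gap function. Suppose that a solution exists, that the regularization parameters are bounded away from zero, and that the relative tolerances are bounded away from one. Then the iterates converge weakly to a solution, and they converge linearly if, in addition, the inverse operator is Lipschitz continuous at zero. We show that both tolerance rules imply the same inequality at every point of the graph of the operator, and we evaluate this inequality at a solution and at the exact proximal point. No theory of enlargements is needed. The same computation gives an attained contraction factor and the known error bounds for the two merit functions.

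**Key words.** variational inequalities – proximal point method – relative error – maximal monotone operator – regularized gap function – linear convergence

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, and let $T$ be a maximal monotone operator on $\mathcal H$ with graph $G(T)$. We consider the problem of finding $x$ with

$$0\in T(x). \tag{1}$$

An important instance is the variational inequality problem

$$x\in C,\qquad \langle F(x),y-x\rangle\ge 0\quad \forall y\in C. \tag{2}$$

Here and below, $C$ is nonempty, closed and convex, and $F:\mathcal H\to\mathcal H$ is single-valued and maximal monotone. Problem (2) is problem (1) for $T=F+N_C$, where $N_C$ is the normal cone operator. The standard hypothesis for linear convergence [13] is Lipschitz continuity of $T^{-1}$ at zero: there are a solution $x^*$ and constants $L,\delta>0$ such that

$$w\in T(z),\quad \|w\|\le\delta\quad\Longrightarrow\quad \|z-x^*\|\le L\|w\|. \tag{3}$$

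Solodov and Svaiter [17] proposed an inexact proximal method for each of the two problems. In both, an approximate solution of the subproblem is accepted when a merit function is small relative to the step, and an extragradient step follows. Their main result, [17, Theorem 5] together with Theorems 3 and 4 there, states that both methods converge weakly when a solution exists, and linearly under (3). The regularization parameters need only be bounded away from zero, and the tolerances bounded away from one.

The proof in [17] has three stages, all based on the $\varepsilon$-enlargement of $T$ introduced in [4]. First, an element of the enlargement is constructed from each approximate solution of the variational subproblem, which makes the second method a special case of the first. Next, a distance estimate is proved, and the residuals and the enlargement parameters are shown to vanish, which gives weak convergence. Finally, the linear rate is stated without proof; the corresponding result for the hybrid extragradient-proximal method is in [15]. Svaiter [18] later gave a streamlined treatment of weak convergence for that method. Shen et al. [14] obtained linear rates for a more general finite-dimensional scheme under metric subregularity. Both papers also work with the enlargement.

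We replace the three stages by one inequality and two substitutions. Both merit functions are bounded below by the same quadratic expression, which depends on an arbitrary point $(z,w)\in G(T)$. Substituting a solution shows that the iterates move closer to it. Substituting the exact proximal point makes the only inner product in the expression vanish, and shows that the iterates stay close to the graph of $T$. These two estimates give both convergence statements, for both methods at once. The complete argument consists of Lemma 1 and the proof of Theorem 1.

The two estimates themselves are known: they correspond to Lemma 3 and Corollary 1 of [17], where the latter is obtained from a transportation formula and a strong convexity theorem. Our contribution is the shorter route to them, and from them to the theorem. Several familiar ideas enter it.

- Taking a supremum over the graph is the idea of Fitzpatrick [6], whose connection with enlargements is described in [5]. Bounding such a supremum from below by means of the resolvent also underlies Carlier's inequality; see [2].
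- The projection inequality (9) below is the usual three-point inequality, used for instance in the analysis of Nemirovski's prox-method [10].
- Comparison with the exact proximal point goes back to Rockafellar [13], and the uniqueness argument for weak cluster points to Opial [11].

Apart from elementary facts about Hilbert spaces, the convergence proof uses two classical theorems, which say that the problems and subproblems are well posed. The operator $F+N_C$ is maximal monotone under our assumptions [12]. For every $x\in\mathcal H$ and $\lambda>0$ there is a unique $(p,w)\in G(T)$ with $\lambda w+p=x$ (Minty [8]); we call it the *exact proximal pair*. No result of [15] or [17] is used.

Section 2 contains the lower bound, and Sect. 3 the algorithms and their convergence. Section 4, which is not needed for the main theorem, derives further statements of [17] from the same formulas. Section 5 concludes.

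## 2. A common lower bound for two merit functions

Fix $x\in\mathcal H$ and $\lambda>0$. The least $\varepsilon$ for which $v$ belongs to the $\varepsilon$-enlargement of $T$ at $y$ is, by definition,

$$\varepsilon_T(y,v):=\inf\{\varepsilon\ge0\mid \langle w-v,y-z\rangle\le\varepsilon\ \ \forall (z,w)\in G(T)\}, \tag{4}$$

with $\inf\emptyset=+\infty$. The merit function of [17] for the proximal subproblem of (1) is

$$S_{\lambda,x}(y,v):=\|\lambda v+y-x\|^2+2\lambda\,\varepsilon_T(y,v). \tag{5}$$

For the proximal subproblem of (2), the merit function is the regularized gap function [1, 7]

$$f_{\lambda,x}(y):=\max_{z\in C}\Big\{\langle \lambda F(y)+y-x,\;y-z\rangle-\tfrac12\|y-z\|^2\Big\}. \tag{6}$$

Given two more points $y,x^+\in\mathcal H$, define for $(z,w)\in G(T)$

$$Q(z,w):=\|x^+-z\|^2+\|y-z\|^2+2\langle \lambda w+z-x,\;y-z\rangle. \tag{7}$$

**Lemma 1.** *The following hold for every $(z,w)\in G(T)$.*

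(a) *If $x^+=x-\lambda v$, then $Q(z,w)\le S_{\lambda,x}(y,v)$.*

(b) *If $T=F+N_C$, $y\in C$ and $x^+=P_C(x-\lambda F(y))$, where $P_C$ is the projection onto $C$, then $Q(z,w)\le 2f_{\lambda,x}(y)$.*

*Proof.* (a) In (7), substitute $\|x^+-z\|^2+\|y-z\|^2=\|y-x^+\|^2+2\langle x^+-z,y-z\rangle$. This gives

$$Q(z,w)=\|\lambda v+y-x\|^2+2\lambda\langle w-v,y-z\rangle, \tag{8}$$

and the last inner product is at most $\varepsilon_T(y,v)$.

(b) For any $u\in\mathcal H$, $z\in C$ and $q=P_C(y-u)$, we have

$$2\langle u,y-q\rangle-\|y-q\|^2\ \ge\ 2\langle u,y-z\rangle-\|y-z\|^2+\|q-z\|^2, \tag{9}$$

because the difference of the two sides is $2\langle y-u-q,\,q-z\rangle\ge0$. Take $u=\lambda F(y)+y-x$. Then $q=x^+$, and (9) shows that its own left-hand side is $2f_{\lambda,x}(y)$.

Now let $(z,w)\in G(T)$, so that $z\in C$ and $w-F(z)\in N_C(z)$. Since $F$ is monotone and $y\in C$, we have $\langle F(y),y-z\rangle\ge\langle F(z),y-z\rangle\ge\langle w,y-z\rangle$. Hence

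$$\langle u,y-z\rangle\ \ge\ \langle\lambda w+z-x,\,y-z\rangle+\|y-z\|^2,$$

and the right-hand side of (9) is at least $Q(z,w)$. □

## 3. Convergence of the algorithms

We recall the two methods of [17]. In both, $\bar\lambda>0$ and $\bar\sigma\in[0,1)$ are fixed, and at iteration $k$ one may choose any $\lambda_k\ge\bar\lambda$ and $\sigma_k\in[0,\bar\sigma]$.

**Algorithm 1** (for problem (1)). Start from $x^0\in\mathcal H$. At iteration $k$, find $y^k,v^k\in\mathcal H$ and update so that

$$S_{\lambda_k,x^k}(y^k,v^k)\le\sigma_k\|y^k-x^k\|^2,\qquad x^{k+1}=x^k-\lambda_kv^k. \tag{10}$$

**Algorithm 2** (for problem (2), with $T=F+N_C$). Start from $x^0\in C$. At iteration $k$, find $y^k\in C$ and update so that

$$f_{\lambda_k,x^k}(y^k)\le\frac{\sigma_k}{2}\|y^k-x^k\|^2,\qquad x^{k+1}=P_C\big(x^k-\lambda_kF(y^k)\big). \tag{11}$$

The next statement comprises Theorems 3, 4 and 5 of [17].

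**Theorem 1.** *Let $\{x^k\}$ be generated by Algorithm 1 or Algorithm 2, and suppose that $T$ has a zero.*

(i) *The sequence $\{x^k\}$ converges weakly to a zero of $T$.*

(ii) *If (3) holds, then there is $\theta<1$, depending only on $L$, $\bar\lambda$ and $\bar\sigma$, such that $\|x^{k+1}-x^*\|\le\theta\|x^k-x^*\|$ for all large $k$.*

*Proof.* Put $d_k:=\|y^k-x^k\|$. By Lemma 1, in either algorithm every $(z,w)\in G(T)$ satisfies

$$\|x^{k+1}-z\|^2+\|y^k-z\|^2+2\langle\lambda_kw+z-x^k,\;y^k-z\rangle\le\sigma_kd_k^2. \tag{12}$$

First take $(z,w)=(x^*,0)$, where $x^*$ is any zero of $T$. The second and third terms add up to $d_k^2-\|x^k-x^*\|^2$, so

$$\|x^{k+1}-x^*\|^2+(1-\sigma_k)d_k^2\le\|x^k-x^*\|^2. \tag{13}$$

Next take the exact proximal pair $(p^k,w^k)$, for which $\lambda_kw^k+p^k=x^k$. The third term vanishes, so

$$\|x^{k+1}-p^k\|^2+\|y^k-p^k\|^2\le\sigma_kd_k^2. \tag{14}$$

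In particular,

$$\|x^{k+1}-p^k\|\le d_k,\qquad \bar\lambda\|w^k\|\le\|x^k-p^k\|\le 2d_k. \tag{15}$$

(i) By (13), $\|x^k-x^*\|$ converges for every zero $x^*$, and $d_k\to0$. Thus $\{x^k\}$ is bounded, and (15) gives $w^k\to0$ and $x^k-p^k\to0$.

Let $\hat x$ be a weak cluster point of $\{x^k\}$, and hence of $\{p^k\}$. For $(z,w)\in G(T)$, monotonicity gives $\langle w-w^k,z-p^k\rangle\ge0$, and in the limit $\langle w,z-\hat x\rangle\ge0$. By maximality, $0\in T(\hat x)$.

If $\tilde x$ is also a weak cluster point, then $\|x^k-\tilde x\|^2-\|x^k-\hat x\|^2$ converges, and therefore so does $\langle x^k,\hat x-\tilde x\rangle$. Its limit equals both $\langle\hat x,\hat x-\tilde x\rangle$ and $\langle\tilde x,\hat x-\tilde x\rangle$. Hence $\tilde x=\hat x$, and $\{x^k\}$ converges weakly.

(ii) For large $k$ we have $\|w^k\|\le\delta$. Then (3) and (15) give

$$\|x^{k+1}-x^*\|\le\|x^{k+1}-p^k\|+L\|w^k\|\le c\,d_k,\qquad c:=1+2L/\bar\lambda.$$

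Inserting this lower bound for $d_k$ in (13) proves the claim with $\theta=\big(1+(1-\bar\sigma)/c^2\big)^{-1/2}$. □

## 4. Rate estimates and error bounds

### 4.1. The contraction factor and the case without solutions

Two remarks accompany the convergence theorems in [17]: one on the quality of the rate, and one on problems with no solution. We treat the rate first, using (14) in place of its weaker consequence (15).

**Proposition 1.** *Suppose that (3) holds, and put $a_k:=L/\sqrt{L^2+\lambda_k^2}$ and $s_k:=\sqrt{\sigma_k}$. For either algorithm and all large $k$,*

$$\|x^{k+1}-x^*\|\le\frac{a_k+s_k}{1+a_ks_k}\,\|x^k-x^*\|. \tag{16}$$

*For all values of $L$, $\lambda_k$ and $\sigma_k$, there is a problem in $\mathbb R^2$ satisfying (3) for which a step of either algorithm can attain equality, with $x^k\ne x^*$.*

*Proof.* Let $\|w^k\|\le\delta$. Drop the index on $a_k$ and $s_k$, and put $r:=L/\lambda_k$ and $\gamma:=r+s\sqrt{1+r^2}$. By (3), (14) and the Cauchy–Schwarz inequality,

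$$\|x^{k+1}-x^*\|\le\|x^{k+1}-p^k\|+r\big(\|y^k-p^k\|+d_k\big)\le\gamma d_k.$$

By (13), the contraction factor is at most $\gamma/\sqrt{\gamma^2+1-s^2}$. This equals $(a+s)/(1+as)$, because $\gamma^2+1-s^2=(\sqrt{1+r^2}+rs)^2$ and $a=r/\sqrt{1+r^2}$.

For equality, let $C=\mathcal H=\mathbb C\cong\mathbb R^2$ and $T(z)=F(z)=iz/L$, so that $x^*=0$. Take $u\ne0$ and set

$$e:=\frac{is\sqrt{1+r^2}}{1+ir}\,u,\qquad y^k:=-ir(u+e),\qquad x^k:=y^k+u,\qquad v^k:=T(y^k).$$

Then $\lambda_kv^k=u+e$, and both $S_{\lambda_k,x^k}(y^k,v^k)$ and $2f_{\lambda_k,x^k}(y^k)$ equal $|e|^2=\sigma_k|u|^2$. So the step is admissible, and $x^{k+1}=y^k-e=-i\gamma u$. Since $y^k$ is orthogonal to $u+e$, we have $|x^k|^2-|x^{k+1}|^2=(1-s^2)|u|^2$. This gives equality in (16). □

In particular, under (3) the convergence is superlinear when $\sigma_k\to0$ and $\lambda_k\to\infty$. For $\sigma_k=0$, the factor in (16) is that of Rockafellar [13], whose optimality is discussed in [19]. Refined rates for the inexact method are studied in [16], and we claim no priority for (16).

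In what follows we use that, for all $y,v\in\mathcal H$,

$$\sup_{(z,w)\in G(T)}\langle w-v,y-z\rangle\ge0. \tag{17}$$

Indeed, if $(y,v)\in G(T)$, take $(z,w)=(y,v)$. Otherwise maximality provides a pair for which the inner product is positive. The next proof is the classical averaging argument; compare [3, 9].

**Proposition 2.** *If $T$ has no zero, then every sequence $\{x^k\}$ generated by Algorithm 1 or Algorithm 2 is unbounded.*

*Proof.* Suppose that $\{x^k\}$ is bounded. Apply (8) with $v=(x^k-x^{k+1})/\lambda_k$. Together with (12) and (17), it gives $\|y^k-x^{k+1}\|\le\sqrt{\bar\sigma}\,d_k$. Hence $(1-\sqrt{\bar\sigma})d_k\le\|x^{k+1}-x^k\|$, and $\{y^k\}$ is bounded.

Expanding (12) as we did for (13), we obtain

$$2\lambda_k\langle w,y^k-z\rangle\le\|x^k-z\|^2-\|x^{k+1}-z\|^2\qquad\forall (z,w)\in G(T).$$

Sum over $k\le n$ and divide by $\Lambda_n:=\sum_{k\le n}\lambda_k$, which tends to infinity. Any weak cluster point $\hat y$ of the bounded averages $\Lambda_n^{-1}\sum_{k\le n}\lambda_ky^k$ then satisfies $\langle w,z-\hat y\rangle\ge0$ on $G(T)$. By maximality, $0\in T(\hat y)$, a contradiction. □

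### 4.2. Properties of the merit functions

The next proposition recovers Theorem 1, Corollary 1 and Lemma 4 of [17].

**Proposition 3.** *Let $x\in\mathcal H$ and $\lambda>0$, and write $S:=S_{\lambda,x}$.*

(a) *The function $S$ is closed, proper and convex. If $(a,b)\in\partial S(y_0,v_0)$, then for all $y,v$,*

$$S(y,v)\ge S(y_0,v_0)+\langle a,y-y_0\rangle+\langle b,v-v_0\rangle+\|y-y_0\|^2+\lambda^2\|v-v_0\|^2.$$

(b) *If $(p,w)$ is the exact proximal pair, then $\|y-p\|^2+\lambda^2\|v-w\|^2\le S(y,v)$ for all $y,v$.*

(c) *If $T=F+N_C$, $y\in C$ and $\lambda v=x-P_C(x-\lambda F(y))$, then $S(y,v)\le2f_{\lambda,x}(y)$.*

*Proof.* By (4), (8) and (17), we have $S(y,v)=\sup_{G(T)}Q$, where $x^+=x-\lambda v$. So (c) follows from Lemma 1(b). Evaluating $Q$ at $(p,w)$ gives (b), since $x^+-p=\lambda(w-v)$.

By (7), $Q(z,w)-\|y\|^2-\lambda^2\|v\|^2$ is a continuous affine function of $(y,v)$. Hence $S(y,v)=\|y\|^2+\lambda^2\|v\|^2+h(y,v)$, with $h$ closed and convex, and finite on $G(T)$. By the subdifferential sum rule, $(a-2y_0,\,b-2\lambda^2v_0)\in\partial h(y_0,v_0)$. Adding the exact expansion of the quadratic part to this subgradient inequality proves (a). □

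The remaining error bound, [17, Theorem 2], follows from (9).

**Proposition 4.** *Suppose that $x^*\in C$ and $\mu>0$ satisfy $\langle F(x),x-x^*\rangle\ge\mu\|x-x^*\|^2$ for all $x\in C$. For $x\in C$ and $\alpha\ge1/\mu$, put $R:=x-P_C(x-\alpha F(x))$, and let $g:=\langle F(x),R\rangle-\|R\|^2/(2\alpha)$ be the regularized gap of (2) at $x$. Then*

$$\|x-x^*\|\le\tfrac12\|R\|+\tfrac12\sqrt{4\alpha\langle F(x),R\rangle-3\|R\|^2}\le\sqrt{2\alpha g}.$$

*Proof.* Apply (9) with $y=x$, $u=\alpha F(x)$ and $z=x^*$, so that $q=x-R$. The hypothesis and the parallelogram law give

$$2\alpha g\ge\|x-x^*\|^2+\|x-R-x^*\|^2=2\|x-\tfrac12R-x^*\|^2+\tfrac12\|R\|^2.$$

Therefore $\|x-x^*\|\le\frac12\|R\|+\sqrt{\alpha g-\frac14\|R\|^2}$, which is the first inequality. The second is $s+t\le\sqrt{2(s^2+t^2)}$ applied to these two summands. □

## 5. Concluding remarks

The convergence proof uses the tolerance rules only through inequality (12), and uses that inequality at only two kinds of points. Theorem 1 therefore holds for any other rule that implies (12), with the same bounds on $\lambda_k$ and $\sigma_k$.

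Unlike the weak convergence argument of [17], ours invokes Minty's theorem. In return, all limits are taken on the graph of $T$ itself, where hypothesis (3) applies. This is why the linear rate requires only one further estimate. The exact proximal pairs appear in the analysis alone and are never computed.
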